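\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Luby}{\mathsf{Luby}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Rmax}{R_{\max}}

\begin{document}

\title{The Locality of Luby's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random-priority form of Luby's maximal independent set algorithm, every remaining node draws a priority in each round, and the local minima join the set and leave together with their neighbors. The whole graph is gone after $O(\log n)$ rounds with high probability, but it has not been known how long one node may have to wait in terms of the maximum degree $\Delta$. Barenboim, Elkin, Pettie, and Schneider shatter the graph with $O(\log^2\Delta)$ steps of a modified Luby process, and Ghaffari needs $O(\log\Delta)$ steps of a different algorithm. We show that for the unmodified algorithm the answer is $\log^{3/2}\Delta$, up to $\poly(\log\log\Delta)$ factors.
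\begin{itemize}
\item For every large $\Delta$ there is a graph in which some node, with probability $1-o(1)$, is still undecided after $\Omega((\log\Delta/\log\log\Delta)^{3/2})$ rounds. If $n$ is large enough in terms of $\Delta$, an undecided connected component with $n^{1/3}$ nodes can last as long. Thus Luby's algorithm does not shatter graphs in $O(\log\Delta)$ rounds.
\item In every graph, each node is decided within $O(\log^{3/2}\Delta\log\log\Delta+\log(1/\epsilon))$ rounds with probability at least $1-\epsilon$. The previous bound was $O(\log^{5/2}\Delta+\log\Delta\log(1/\epsilon))$.
\end{itemize}
Both bounds come from measuring how strongly a node's surviving neighbors can be biased toward those that were lucky.
\end{abstract}

\section{Introduction}

The maximal independent set (MIS) algorithm of Luby~\cite{Luby86} and Alon, Babai, and Itai~\cite{ABI86} is the basic example of randomized symmetry breaking in a network. We study its simplest form, shown in Figure~\ref{fig:luby}, and ``Luby's algorithm'' always refers to this form. A node is {\em live} until the algorithm removes it, at which point its output is decided. We write $n$ for the number of nodes and $\Delta$ for an upper bound on the degrees.

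\begin{figure}[h]
\centering
\framebox{\begin{minipage}{5in}
$\Luby(\mbox{Graph } G)$

\medskip
In each round:
\begin{enumerate}
\item Every live node draws a fresh priority, independently, from a fixed continuous distribution.
\item A live node {\em joins} the independent set if its priority is smaller than those of all its live neighbors.
\item The nodes that joined are removed, and so are their neighbors.
\end{enumerate}
\end{minipage}}
\caption{\label{fig:luby}}
\end{figure}

The usual analysis is global: each round removes a constant fraction of the edges in expectation. It says little about a given node. Two local measures are of interest.

\begin{description}
\item[\sc Local Complexity] The number of rounds after which any specified node has been removed with probability at least $1-\epsilon$.
\item[\sc Shattering Time] The number of rounds after which, with high probability, every connected component of live nodes has size $\poly(\Delta)\log n$.
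\end{description}

\subsection{The State of the Art in Local Complexity}

Table~\ref{table:history} summarizes the bounds discussed below.

\paragraph{Shattering}
Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS} (henceforth {\em BEPS}) made shattering a general method for distributed symmetry breaking, building on an argument of Beck~\cite{Beck91}. Their MIS algorithm performs Luby-type steps in $\log\Delta$ scales of $O(\log\Delta)$ steps each, and sets aside any node whose degree has not halved by the end of a scale. This accounts for the $\log^2\Delta$ term in their running time. When they turn to the algorithm of Figure~\ref{fig:luby}, in their section on trees, they name the property one would prefer: that degrees halve every $O(1)$ rounds. Ghaffari, Halld\'orsson, Maus, and Nolin~\cite{GHMN26} have since pointed out that multi-round shattering proofs need care with independence. Our shattering proof uses independence only within one round, conditioned on the past.

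\paragraph{Upper Bounds}
Ghaffari~\cite{Ghaffari16} singled out local complexity as a measure. For Luby's algorithm he proved a bound of $O(\log^{5/2}\Delta+\log\Delta\log(1/\epsilon))$ and explained the difficulty of a tight analysis: a node's degree may stay high because its neighbors' degrees do. He then bypassed the difficulty with a new algorithm of local complexity $O(\log\Delta+\log(1/\epsilon))$. Khoury and Schild~\cite{KS25a} observe that Luby's algorithm would itself shatter graphs in $O(\log\Delta)$ rounds if its one-round behavior on regular graphs persisted in general.

\paragraph{Lower Bounds}
Every MIS algorithm needs $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds~\cite{KS25b}, which improves on~\cite{KMW16}, and also $\Omega(\log n/\log\log n)$ rounds~\cite{KS26}. Because of Ghaffari's algorithm, no argument that applies to all algorithms can show a local complexity above $\log\Delta$ for constant $\epsilon$. We know of no earlier example in which a node outlives $\omega(\log\Delta)$ rounds of Luby's algorithm with constant probability.

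\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\multicolumn{1}{l}{\sc Citation}&\multicolumn{1}{l}{\sc Rounds}&\multicolumn{1}{l}{\sc Algorithm}\\\hline
Luby; Alon et al.~\cite{Luby86,ABI86}&$O(\log n+\log(1/\epsilon))$&Luby's\\\hline
BEPS~\cite{BEPS}&$O(\log^2\Delta)$, to shatter&modified Luby steps\\\hline
Ghaffari~\cite{Ghaffari16}&$O(\log^{5/2}\Delta+\log\Delta\log(1/\epsilon))$&Luby's\\\cline{2-3}
&$O(\log\Delta+\log(1/\epsilon))$&Ghaffari's\\\hline
{\bf This paper}&$\Omega((\log\Delta/\log\log\Delta)^{3/2})$&Luby's\\\cline{2-3}
&$O(\log^{3/2}\Delta\log\log\Delta+\log(1/\epsilon))$&Luby's\\\hline
\end{tabular}
\caption{\label{table:history}Local complexity of MIS algorithms.}
\end{table}

\subsection{Survivorship}

This subsection is informal and ignores $\log\log\Delta$ factors.

A node is unlikely to be removed if most of its neighbors have much larger degree. A chain of cliques with geometrically increasing sizes is therefore consumed from its large end, and its small end lasts about $\log\Delta$ rounds. (Fischer and Noever~\cite{FN18} use such chains to slow down the randomized greedy algorithm.) To last longer, the large end must be lucky, and $\log\Delta$ rounds of luck have probability about $1/\poly(\Delta)$.

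Luck can be bought with redundancy. If a node begins with $2^\delta$ times as many neighbors as it needs and the unlucky ones drop out, it gains a factor $2^\delta$ in probability. A tree with $h$ such levels gains $2^{h\delta}$. The price in degree is only $2^{O(\delta+h)}$, {\em provided} something else protects the tree until the unlucky branches are gone. A shorter-lived copy of the construction can serve as that protection. With $h=\delta=\sqrt{\log\Delta}$ we buy $\log\Delta$ rounds for a factor of $2^{O(\sqrt{\log\Delta})}$ in degree, and this can be repeated about $\sqrt{\log\Delta}$ times.

The upper bound shows that there is no better trade. While degrees fall by a factor $2^\delta$, the relevant chains have length at most $\delta$ and about $2^{\delta}$ effective choices per step. So they gain a factor of at most $2^{O(\delta^2)}$. The main work is to control the rare nodes whose degrees are behind schedule.

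\subsection{New Results}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold for all sufficiently large $\Delta$, with $T=\lfloor c(\log\Delta/\log\log\Delta)^{3/2}\rfloor$.
\begin{enumerate}
\item Some graph of maximum degree at most $\Delta$ has a node that, with probability at least $1-1/\log\Delta$, is live and has at least $\sqrt\Delta$ live neighbors after $T$ rounds of Luby's algorithm.
\item For all $n$ sufficiently large in terms of $\Delta$, some $n$-node graph of maximum degree at most $\Delta$ has, with probability at least $1-\exp(-n^{1/3})$, a connected set of $n^{1/3}$ live nodes after $T$ rounds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Run Luby's algorithm on an $n$-node graph of maximum degree at most $\Delta$, where $\Delta\ge4$, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item Any given node is removed within $O(\log^{3/2}\Delta\log\log\Delta+\log(1/\epsilon))$ rounds with probability at least $1-\epsilon$.
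\item With probability at least $1-\epsilon$, all components of live nodes have size $O(\Delta^6\log(n\Delta/\epsilon))$ after
\[
O\big(\log^{3/2}\Delta\log\log\Delta+\log\Delta\log\log\Delta\log\log(n\Delta/\epsilon)\big)
\]
rounds.
\end{enumerate}
\end{theorem}

For constant $\epsilon$, the two bounds on local complexity differ by a factor $O((\log\log\Delta)^{5/2})$. They show how far the first phase of BEPS can be improved by running Luby's algorithm as it stands. Apart from the term involving $\log\log n$, the exponent $2$ can be lowered to $3/2$ and no further. Degrees do not halve every $O(1)$ rounds, even at a single node with constant probability. Some change to the algorithm, such as Ghaffari's, is necessary to reach $O(\log\Delta)$.

Both theorems concern the algorithm of Figure~\ref{fig:luby}. We claim nothing about variants that mark nodes with degree-dependent probabilities or that set nodes aside.

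\subsection{Organization}

Section~\ref{sec:prel} gives notation and two facts about single rounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, and can be read independently. Section~\ref{sec:concl} lists open problems. The two concentration bounds we need are stated in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Graph Notation}

{\em Time} $t$ is the moment after round $t$. Let $d_t(v)$ be the number of live neighbors of $v$ at time $t$ if $v$ is live, and $0$ otherwise. It is nonincreasing in $t$. For a graph $H$, the graph $H^{[1,a]}$ joins two vertices when their distance in $H$ is between $1$ and $a$. Distances between nodes are measured in the input graph $G$.

Given the past, whether a node is removed in a round depends only on the priorities within distance $2$ of it. These events are therefore conditionally independent for sets of nodes at distance at least $5$ from one another.

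\subsection{Exposed Nodes and Clusters}

A live node $v$ is {\em sheltered} at time $t$ if more than $2/3$ of its live neighbors $y$ have $d_t(y)>2d_t(v)$. Otherwise it is {\em exposed}. The next two lemmas are local forms of the classical analysis~\cite{Luby86,ABI86,MRSZ11}.

\begin{lemma}\label{lem:exposed}
Given the past, an exposed node is removed in the next round with probability at least $1/9$.
\end{lemma}

\begin{proof}
An isolated node joins. Otherwise let $d=d_t(v)\ge1$. At least $d/3$ live neighbors $y$ have $d_t(y)\le2d$. For each of them, $y$ has the smallest priority among the live neighbors of $v$ and of $y$ with probability at least $1/(d+d_t(y))\ge1/(3d)$. These events are disjoint, and each makes $y$ join.
\end{proof}

For $D>0$, a {\em $D$-cluster at time $t_0$} is a component of the subgraph of $G^{[1,4]}$ induced by the nodes with $d_{t_0}(v)>D$. Its {\em mass} at a time $t\ge t_0$ is
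\[
m_t(U)=\sum_{v\in U:\ d_t(v)>D}d_t(v).
\]

\begin{lemma}\label{lem:mass}
Let $U,U_1,\ldots,U_k$ be $D$-clusters at time $t_0$, with the $U_i$ distinct. Condition on the history up to a time $t\ge t_0$.
\begin{enumerate}
\item The probability that $m_{t+s}(U_i)>0$ for every $i$ is at most $\prod_i\big((35/36)^s\,m_t(U_i)\big)$.
\item $\Pr\big(m_{t+1}(U)>\frac{71}{72}m_t(U)\big)\le\exp\big(-m_t(U)/(2592\Delta^6)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the contributions of sheltered and exposed nodes to $m_t(U)$. From each sheltered node $v$ that contributes, draw an arc to every neighbor $y$ with $d_t(y)>2d_t(v)$. Such a $y$ lies in $U$ and contributes as well. There are at least $2a/3$ arcs. A sheltered $y$ receives at most $d_t(y)/3$ of them and an exposed $y$ at most $d_t(y)$. Hence $2a/3\le a/3+b$, and $b\ge m_t(U)/4$.

Let $X(U)$ be the sum of $d_t(v)$ over the contributing nodes that survive round $t+1$. Then $m_{t+1}(U)\le X(U)$, and $\E X(U)\le\frac{35}{36}m_t(U)$ by Lemma~\ref{lem:exposed}. The variables $X(U_i)$ are independent. So the expectation of $\prod_i m(U_i)$ falls by a factor $(35/36)^k$ in each round. Masses are integers, and Markov's inequality gives Part 1.

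For Part 2, apply Theorem~\ref{thm:janson} to $X(U)$ with deviation $m_t(U)/72$, using $\chi\le\Delta^5$ and $\sum_v d_t(v)^2\le\Delta\,m_t(U)$.
\end{proof}

\subsection{Miscellany}

We write $\log$ for $\log_2$. Since $\Delta$ is only an upper bound, we may assume it exceeds any fixed constant. In a graph of maximum degree $\Gamma$, at most $(4\Gamma)^j$ connected sets of $j$ vertices contain a given vertex: there are fewer than $4^j$ rooted plane trees on $j$ vertices, and each embeds in at most $\Gamma^{j}$ ways.

\section{A Lower Bound}\label{sec:lower}

Throughout this section $w$ is a sufficiently large integer, and
\[
\tau=w^2,\qquad p=w^{-36},\qquad f=w^{200},\qquad m=w^{104},\qquad \Rmax=w^{72w}.
\]
We construct a graph with degrees $w^{O(w^2)}$ in which a node lasts $w^3$ rounds. Only the first $w^4$ rounds are ever considered.

\subsection{Weighted Graphs and Timers}

We work with graphs whose vertices $v$ have positive integer weights $|v|$. Such a graph stands for the ordinary graph in which $v$ is replaced by a clique on $|v|$ nodes and each edge by a complete bipartite graph. Take the node priorities to be exponential with rate $1$, and let $\pi_t(v)$ be the least priority in the clique $v$ in round $t$. It is exponential with rate $|v|$. A node of $v$ joins exactly when $\pi_t(v)$ is smaller than $\pi_t(u)$ for all live neighbors $u$, and cliques are always removed whole.

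Thus Luby's algorithm runs on the weighted graph itself, with priorities $\pi_t$. We draw these for all vertices in all rounds, live or not. Multiplying all weights by a common factor does not change the distribution of the run. The {\em load} of a vertex is the total weight of the vertex and its neighbors. It exceeds the degree of its nodes by one.

A vertex $v$ is {\em normal} in round $t$ if $f^{-1/2}\le|v|\,\pi_t(v)<f^{1/2}$. This fails with probability at most $2w^{-100}$. If $|u|\ge f|v|$ and both are normal, then $\pi_t(u)<\pi_t(v)$.

\begin{definition}
A {\em timer} is a weighted graph with a {\em root} $r$ and a {\em shield} $K$, such that $K$ is adjacent to $r$, $|K|\ge f|r|$, and every other neighbor of $K$ is adjacent to $r$. All weights are multiples of $|r|$. The {\em spread} of a timer is its largest load divided by $|r|$.

In the {\em free run} of a timer, the root is forbidden to join, though its priority still counts against its neighbors. The {\em lifetime} $\Lambda$ is the round of the free run in which $r$ is removed. The root {\em slips} in a round of the free run if it is live and has a smaller priority than all its live neighbors. The timer is {\em $T$-good} if $\Lambda>T$ and, in each of rounds $1,\ldots,T$, the root is normal and does not slip.
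\end{definition}

\begin{lemma}\label{lem:embed}
Let $O$ be a timer with root $r$.
\begin{enumerate}
\item In the free run, the shield is live whenever $r$ is. The root slips in round $t$ with probability at most $\Pr(\Lambda\ge t)/f$.
\item Suppose $O$ is part of a larger weighted graph in which no vertex of $O$ other than $r$ has outside neighbors. Consider an ordinary or free run of the larger graph, with the same priorities. In it, $r$ is removed in round $\Lambda$ at the latest. It can join only in a round in which it slips in the free run of $O$. It is removed before round $\Lambda$ only if it or an outside neighbor joins.
\end{enumerate}
\end{lemma}

\begin{proof}
Any vertex whose joining removes $K$ also removes $r$. So a slip in round $t$ requires $\Lambda\ge t$ and, independently, $\pi_t(r)<\pi_t(K)$.

For Part 2, as long as $r$ is live in the larger run, the live vertices of $O$ are the same in both runs. This follows by induction, since the vertices other than $r$ make the same decisions. All three claims follow.
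\end{proof}

Lifetimes are finite almost surely, because in every round the shield joins with probability bounded away from zero.

The simplest timer is the {\em delay line}. It consists of a path $W_1,\ldots,W_{6\tau}$ with $|W_j|=f^{6\tau+2-j}$, a shield $K$ of weight $f$, and a root $r$ of weight $1$. The vertices $W_{6\tau},K,r$ form a triangle. If all vertices are normal in the first $3\tau$ rounds, then in round $j\le3\tau$ only $W_{2j-1}$ joins, and it removes $W_{2j}$. In that case $\Lambda>3\tau$.

\subsection{A Timer with a Plateau}

We next build a timer whose survival probability first decays geometrically and then stays nearly level for $2\tau$ rounds, from a prescribed time $t$ onward. It consists of a delay line and the vertices in Table~\ref{table:leaf}, where $M=\lceil(1+1/w)^t\rceil$.

The heavy vertex $Z$ holds up the delay line. It can survive a round, with probability about $p$, by using up one pair $(U_k,V_k)$. Each {\em fuse} $F_i$ is slowly removed by its partner $F_i'$. If $Z$ disappears while a fuse remains, the root is removed almost at once. The last fuse goes at about time $t$, and only after that can the delay line take effect.

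\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\multicolumn{1}{l}{\sc Vertex}&\multicolumn{1}{l}{\sc Weight}&\multicolumn{1}{l}{\sc Neighbors}\\\hline
$Z$&$z=f^{6\tau+2}$&$W_1$, $r$, all $U_k$, all $F_i$\\\hline
$U_k$, \ $1\le k\le w^9$&$z/w^{15}$&$Z$, $V_k$\\\hline
$V_k$, \ $1\le k\le w^9$&$z/w^{30}$&$U_k$\\\hline
$F_i$, \ $1\le i\le M$&$f^{3\tau}$&$Z$, $r$, $F_i'$\\\hline
$F_i'$, \ $1\le i\le M$&$f^{3\tau}/w$&$F_i$\\\hline
\end{tabular}
\caption{\label{table:leaf}The vertices added to the delay line.}
\end{table}

\begin{lemma}\label{lem:leaf}
Let $2\tau\le t\le w^3$. The timer above has spread at most $2z$. There is a number $B$ with $p^t/8\le B\le2p^{t-\tau}$ such that
\begin{enumerate}
\item $\Pr(\Lambda>s)\le w^{77}(p^s+B)$ for all integers $s\le w^4$, and
\item the timer is $(t+2\tau)$-good with probability at least $w^{-16}B$.
\end{enumerate}
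\end{lemma}

\begin{proof}
We have $M\le f^\tau/2$, so the vertices $F_i,F_i'$ have total weight at most $f^{4\tau}$. The bound on the spread follows by inspection. We drop the round index from $\pi$ when it is clear.

\paragraph{The fuses}
Let $\theta_i$ be the first round with $\pi(F_i')<\pi(F_i)$. Put $\theta=\max_i\theta_i$ and $B=\E[p^\theta]$. In each round let $\mu_i=\min\{\pi(F_i),\pi(F_i')\}$. The minimum of two independent exponential variables is independent of which one attains it. Hence $\theta$ is independent of the $\mu_i$ and of the priorities of all other vertices, in all rounds. Moreover,
\[
\Pr(\theta\le s)=\big(1-(1+1/w)^{-s}\big)^M.
\]
This is at least $1/8$ for $s=t$, so $B\ge p^t/8$. For $s=t-j$ with $j>\tau$, it is at most $\exp(-2^{j/w})\le(p/2)^j$. The values $\theta<t-\tau$ therefore contribute at most $2^{-\tau}p^t$ to $B$. The values $\theta>t+\tau$ contribute at most $p^{t+\tau}$. Consequently
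\begin{equation}\label{eq:middle}
\sum_{s=t-\tau}^{t+\tau}\Pr(\theta=s)\,p^s\ \ge\ B/2,
\end{equation}
which also gives $B\le2p^{t-\tau}$.

\paragraph{Part 1}
The claim is trivial for $s\le0$. Call a round {\em slow} if at least one of the following holds.
\begin{itemize}
\item[(a)] $\pi(V_k)<\pi(U_k)<\pi(Z)$ for some $k$.
\item[(b)] One of $\pi(W_1),\pi(r),\mu_1,\ldots,\mu_M$ is smaller than $\pi(Z)$.
\item[(c)] $\pi(r)<\mu_i$ for some $i$.
\end{itemize}
These have probabilities at most $w^9\cdot w^{-45}=p$, $2/f$, and $1/f$. So each round is slow with probability at most $p(1+w^{-5})$, independently of other rounds and of $\theta$.

Suppose $\Lambda>s$, and consider one of the first $N=\min\{s,\theta-1\}$ rounds. Neither $Z$ nor any $F_i$ joins by time $s$, since that would remove $r$. So some fuse is live in this round and has $\pi(F_i)=\mu_i<\pi(F_i')$. If $Z$ is already gone, this fuse fails to join only if (c) holds. If $Z$ is live and survives the round, it has a live neighbor of smaller priority that does not join, so (a) or (b) holds. The only other case is the round in which $Z$ is removed.

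Thus at least $N-1$ of the first $N$ rounds are slow. Given $\theta$, this has probability at most
\[
2w^4p^{\min\{s,\theta\}-2}\le w^{77}(p^s+p^\theta).
\]
Taking expectations proves Part 1.

\paragraph{Part 2}
Call a round {\em calm} if $Z$ and all vertices of the delay line are normal and every $\mu_i$ exceeds $f^{1/2}/z$. A round is calm with probability at least $1-w^{-90}$. If $Z$ and the whole delay line are live in a calm round, then no fuse and no vertex of the delay line joins.

Call a calm round {\em lucky} if $\pi(V_k)<\pi(U_k)<\pi(Z)$ for one live pair $(U_k,V_k)$, and $\pi(Z)<\pi(U_j)<\pi(V_j)$ for all other live pairs. Such a round removes the $k$th pair and the live pairs $(F_i,F_i')$ with $\pi(F_i')<\pi(F_i)$, and nothing else.

Suppose all rounds so far were lucky. Then at least $w^9-w^4$ pairs are live. For a fixed $k$, the event $\pi(V_k)<\pi(U_k)<\pi(Z)$ has probability at least $w^{-45}(1-3w^{-15})$. Conditioned on it, $\pi(Z)$ is a sum of three exponential variables with rates at least $z$, so its mean is at most $3/z$. Each other pair then violates its condition with probability at most $4w^{-15}$. The events for different $k$ are disjoint. So the next round is lucky with probability at least
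\[
(w^9-w^4)\,w^{-45}(1-5w^{-6})-w^{-90}\ \ge\ p(1-2w^{-5}).
\]

Fix $s\in[t-\tau,t+\tau]$ and consider the following event.
\begin{itemize}
\item $\theta=s$, and rounds $1,\ldots,s$ are lucky.
\item Round $s+1$ is calm, and $\pi(U_k)<\min\{\pi(Z),\pi(V_k)\}$ for the first live pair.
\item All later rounds up to $t+2\tau$ are calm.
\end{itemize}
Its probability is at least $\Pr(\theta=s)\cdot\frac12p^s\cdot\frac12w^{-15}\cdot\frac12$. On this event all fuses are gone at time $s$. In round $s+1$, $U_k$ joins and removes $Z$, leaving the delay line intact and isolated. Since $s+1+3\tau>t+2\tau$, the root is live at time $t+2\tau$. The root and the shield are normal throughout, so there is no slip. Summing over $s$ and using~(\ref{eq:middle}) gives probability at least $w^{-15}B/16$.
\end{proof}

\subsection{Selecting Survivors}

The operation in Figure~\ref{fig:select} builds a timer that lasts about as long as the best of $R$ copies of a timer $O$. The danger is that one of the $R$ roots joins and removes $X$. Copies of a second timer $P$, the {\em props}, prevent this for as long as many roots are live.

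\begin{figure}[h]
\centering
\framebox{\begin{minipage}{5.4in}
$\Select(\mbox{Timer } O,\ \mbox{Timer } P,\ \mbox{Integer } R)$

\medskip
Scale $O$ so that its root $r$ has a weight $y$ divisible by $f^3$.
\begin{enumerate}
\item Take $m$ copies of $P$, scaled to have roots of weight $y\Rmax f$. Make each of their roots adjacent to $r$. Call the result $O^+$. It is a timer with the same root and shield as $O$.
\item Take $R$ copies of $O^+$, and a new vertex $X$ of weight $y/f$ adjacent to their $R$ roots.
\item Add a new shield $K'$ of weight $y/f^2$ and a new root $r'$ of weight $y/f^3$, so that $X,K',r'$ form a triangle. Return the resulting timer.
\end{enumerate}
\end{minipage}}
\caption{\label{fig:select}}
\end{figure}

\begin{lemma}\label{lem:select}
Let $O'=\Select(O,P,R)$, where $1\le R\le\Rmax$.
\begin{enumerate}
\item Suppose that $u(s-1)\le u(s)/p$ and $\Pr(\Lambda_O>s)\le u(s)$ for all integers $s\le w^4$. Then $\Pr(\Lambda_{O'}>s)\le(1+w^{-3})R\,u(s-1)$ for all such $s$.
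\item Suppose that $t\le T\le w^4$, $\Pr(\Lambda_P>t)\ge w^{-100}$, and $R\Pr(\Lambda_O>t)\le w^{-3}$. Then
\[
\Pr(O'\mbox{ is $T$-good})\ \ge\ (1-4w^{-3})\,R\,\Pr(O\mbox{ is $T$-good}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, let $L$ be the largest lifetime among the $R$ copies of $O$. By Lemma~\ref{lem:embed}, all their roots are gone at time $L$. Let $L+J$ be the first later round with $\pi(X)<\pi(K')<\pi(r')$. If $r'$ is live in that round then $X$ joins or, if $X$ is gone, $K'$ joins. Hence $\Lambda_{O'}\le L+J$. The variable $J$ is independent of $L$, and $\Pr(J=j)\le(2/f)^{j-1}$. Therefore
\[
\Pr(\Lambda_{O'}>s)\le R\sum_{j\ge1}(2/f)^{j-1}u(s-j)\le R\,u(s-1)\sum_{j\ge0}\Big(\frac{2}{fp}\Big)^{j},
\]
and the last sum is at most $1+w^{-3}$.

For Part 2, let $\gamma$ and $\gamma^+$ be the probabilities that $O$ and $O^+$ are $T$-good. If $O$ is $T$-good and no prop slips in the first $T$ rounds of its own free run, then $O^+$ is $T$-good. These events are independent, so $\gamma^+\ge\gamma(1-mT/f)\ge\gamma(1-w^{-3})$. Also $R\gamma^+\le R\Pr(\Lambda_O>t)\le w^{-3}$.

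Let $\sigma$ be the probability that the root $r$ of $O^+$ slips in the first $T$ rounds. Except with probability $(1-w^{-100})^m\le e^{-w^4}$, some prop has lifetime greater than $t$. By Lemma~\ref{lem:embed}, in rounds $1,\ldots,t$ the root of that prop is live whenever $r$ is. A slip in one of these rounds then requires $r$ to have a smaller priority than the root of some prop. A slip in a later round requires $\Lambda_O>t$, and requires $r$ to have a smaller priority than its shield. Thus
\[
R\sigma\ \le\ R\Big(e^{-w^4}+\frac{Tm}{\Rmax f}+\frac{T\Pr(\Lambda_O>t)}{f}\Big)\ \le\ w^{-3}.
\]

Now suppose that exactly one copy of $O^+$ is $T$-good, that no copy slips in the first $T$ rounds, and that $X,K',r'$ are normal in these rounds. By independence, this has probability at least
\[
R\gamma^+(1-R\gamma^+-R\sigma)(1-6Tw^{-100})\ \ge\ (1-4w^{-3})R\gamma.
\]
On this event none of the $R$ roots joins by time $T$. By induction on the round, the root of the good copy is live and has a smaller priority than $X$, and $\pi(X)<\pi(K')<\pi(r')$. So neither $X$ nor $K'$ joins, and $O'$ is $T$-good.
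\end{proof}

\subsection{The Recursive Construction}

Define $t_k=(k+2)\tau$ and $\Sigma_k=f^{7w^2+5wk}$.

\begin{lemma}\label{lem:tower}
For each $1\le k\le w$ there is a timer $P_k$ with spread at most $\Sigma_k$ and $\Pr(\Lambda>t_k)\ge w^{-100}$.
\end{lemma}

\begin{proof}
The delay line serves as $P_1$. Suppose that $P_1,\ldots,P_k$ have been built, where $k<w$. Let $O_0$ be the timer of Lemma~\ref{lem:leaf} with $t=t_k-\tau$, so that $t+2\tau=t_{k+1}$. Put $u(s)=w^{77}(p^s+B)$. This function is decreasing and satisfies $u(s-1)\le u(s)/p$.

\paragraph{Branching}
Let $\Pi_0=1$. For $1\le j\le k$, let $\Pi_j$ be the largest power of $w$ that is at most $w^{-4}/u(t_j-\tau)$. Since $B\le2p^\tau$, we have $1\le\Pi_1\le p^{-2\tau}$. For $j\ge2$ we have $1\le\Pi_j/\Pi_{j-1}\le wp^{-\tau}$. So each ratio $\Pi_j/\Pi_{j-1}$ is a power of $w$ not exceeding $w^{72w^2}$. We can write it as a product of $w$ integers $R_i\le\Rmax$, indexed by $w(j-1)<i\le wj$. For $i$ in this range define
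\[
O_i=\Select(O_{i-1},P_j,R_i),
\]
and let $P_{k+1}=O_{wk}$.

\paragraph{Survival}
We have $i\le wk\le\tau$. By Part 1 of Lemma~\ref{lem:select} and induction on $i$,
\[
\Pr(\Lambda_{O_i}>s)\le(1+w^{-3})^iR_1\cdots R_i\,u(s-i)\le2R_1\cdots R_i\,u(s-\tau).
\]
For $w(j-1)<i\le wj$ this yields
\[
R_i\Pr(\Lambda_{O_{i-1}}>t_j)\le2\,\Pi_j\,u(t_j-\tau)\le w^{-3}.
\]
So Part 2 of Lemma~\ref{lem:select} applies at every level, with $t_j$ in the role of $t$ and $T=t_{k+1}$. Since $p^t\le8B$, we have $\Pi_k\ge w^{-5}/u(t)\ge w^{-82}/(9B)$. Hence $P_{k+1}$ is $t_{k+1}$-good with probability at least
\[
(1-4w^{-3})^{wk}\,\Pi_k\,w^{-16}B\ \ge\ w^{-98}/18\ \ge\ w^{-100}.
\]

\paragraph{Spread}
Scale the final root to weight $1$. Within a copy of $O_0$, the loads are at most $2zf^{3wk}\le\Sigma_{k+1}/2$. Consider a level $i$ with $w(j-1)<i\le wj$. The roots of the copies of $O_{i-1}$ have weight $y\le f^{3w(k+1-j)}$. Every vertex added at this level has load at most $\Sigma_j\Rmax fy+y$, and the load of each old root grows by at most $m\Rmax fy+y$. Both quantities are at most $\Sigma_jf^wy\le\Sigma_{k+1}/2$. The load of a vertex grows at most once after it is created, so the spread is at most $\Sigma_{k+1}$.
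\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $w$ be the largest integer with $\Sigma_w=w^{2400w^2}\le\Delta^{1/3}$. Then $w^2=\Theta(\log\Delta/\log\log\Delta)$, and $T\le w^3\le t_w$ for a suitable constant $c$. Take $m$ copies of $P_w$, scaled to have roots of weight $b=\lceil\sqrt\Delta\rceil$. Add a vertex $x$ of weight $1$ adjacent to their roots. All loads are at most $\Delta-3$.

Let $\mathcal E_x$ be the event that some copy has lifetime greater than $T$, that no copy slips in the first $T$ rounds, and that in each of these rounds $x$ has a larger priority than all $m$ roots. Then
\[
\Pr(\overline{\mathcal E_x})\le e^{-w^4}+mT/f+mT/b\le1/\log\Delta.
\]
By Lemma~\ref{lem:embed} and induction on the round, $\mathcal E_x$ implies that neither $x$ nor any root joins in the first $T$ rounds, and that the root of a long-lived copy is live at time $T$. This proves Part 1.

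The argument just given still applies if $x$ has three more neighbors. For Part 2, take a complete binary tree of depth $h$, and make each of its vertices the vertex $x$ of a separate copy of the graph above. A tree vertex is live at time $T$ if $\mathcal E$ holds for it and for its tree neighbors. These events are independent and have probability at least $0.99$. So a given leaf is joined to the top of the tree by a live path with probability at least $a=0.99^{2h+1}\ge2^{-h/30-1}$.

As there are $2^h$ leaves, at least $a2^{h-1}$ of them are so joined with probability at least $a/2$. Take $2^h$ disjoint copies of the tree, with $h$ as large as $n$ allows, and pad with isolated nodes. With probability at least $1-\exp(-a2^{h-1})$, some copy has a live component with at least $a2^{h-1}$ nodes. For fixed $\Delta$ we have $n=\Theta(4^h)$, so $a2^{h-1}\ge n^{1/3}$ when $n$ is large. \hfill$\Box$

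\section{An Upper Bound}\label{sec:upper}

We divide the run into {\em stages}, purely for the analysis. Each stage lowers a degree threshold by a factor $2^\delta$, and keeps the nodes above the threshold confined to small clusters. Define
\begin{align*}
\kappa&=\lceil2\ln(n\Delta/\epsilon)\rceil,&\delta&=\lceil\sqrt{\log\Delta}\rceil,&Q&=2592\Delta^6\kappa,\\
\beta&=2^{\delta+4}\kappa,&\Gamma&=Q\Delta(\beta+1)^\delta,&I&=\lceil\log(24\delta)\rceil,
\end{align*}
and $\ell=\lceil C\log\Gamma\rceil$, where $C$ is a sufficiently large absolute constant. Note that $\ell=O(\delta^2+\delta\log\kappa)$. In particular $\ell\le\beta$, since $\Delta$ is large.

\begin{lemma}\label{lem:stage}
Let $D>0$ and $D'=D/2^\delta$. Condition on a history up to time $t_0$ in which every $D$-cluster at time $t_0$ has at most $Q$ nodes. With probability $1-O(I\ell\,ne^{-\kappa})$, every $D'$-cluster at time $t_0+(I+2)\ell$ has at most $Q$ nodes.
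\end{lemma}

The next three subsections prove this lemma. Put $t_1=t_0+I\ell$ and $t_2=t_1+\ell$.

\subsection{The Link Graph}

We first sample the edges, so that chains of increasing degree have few ways to continue. Sampling to shrink the neighborhoods that matter is familiar from Ghaffari and Uitto~\cite{GU19}. Here the algorithm never sees the sample.

Let $S$ contain each edge of $G$ independently with probability $\rho=\min\{1,2\kappa/D'\}$, independently of the run. Consider the following properties at a time $t$.
\begin{itemize}
\item[(S1)] Every live node with $d_t(v)\le D$ has at most $\beta$ live neighbors along edges of $S$.
\item[(S2)] Every sheltered node with $d_t(v)>D'$ has an $S$-neighbor $y$ with $d_t(y)>2d_t(v)$.
\end{itemize}
Given the run, (S1) fails at a given node with probability at most $2^{-\beta}$, by Theorem~\ref{thm:chernoff} and $\rho D\le\beta/8$. Property (S2) fails at a given node with probability at most $(1-\rho)^{2D'/3}\le e^{-\kappa}$. So both hold at all times in $[t_0,t_2]$, except with probability $O(I\ell\,ne^{-\kappa})$.

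Call the $D$-clusters at time $t_0$ {\em old clusters}. An old cluster $U$ is {\em active} at time $t$ if $m_t(U)>0$. The {\em parts} at time $t$ are the active old clusters, together with all remaining nodes of $G$, which we call {\em singletons}. Every singleton has $d_t(v)\le D$.

The {\em link graph} $H_t$ has the parts at time $t$ as its vertices. Two parts are adjacent if they are joined by an edge of $G$, or by a walk of at most $\delta$ edges of $S$ whose nodes are live at time $t$ and whose interior nodes are singletons. If (S1) holds at time $t$, then $H_t$ has maximum degree at most $\Gamma$. Indeed, there are at most $Q\Delta$ choices for the first edge and at most $\beta$ for each later one.

Both $H_t$ and the truth of (S1) at time $t$ are determined by $S$ and the history up to time $t$. Later priorities are independent of these.

\subsection{The Old Clusters Thin Out}

Each old cluster is unlikely to stay active for $\ell$ rounds, but a single union bound does not exploit this. When a cluster becomes inactive its nodes become singletons, and new links appear. Those links may lead preferentially to the clusters that survived. We deal with this by waiting for $I$ periods of length $\ell$.

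\begin{lemma}\label{lem:thin}
The probability that {\rm(S1)} holds throughout $[t_0,t_1]$ and some connected set of at most $12\kappa$ parts of $H_{t_1}$ contains at least $\kappa/2$ old clusters is at most $2Ine^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be such a set. Fix a spanning tree of $\mathcal A$ and, for each tree edge, an edge or walk of $G$ that realizes it. Let $s_i=t_0+i\ell$. For $0\le i\le I$, let $\mathcal A_i$ consist of the following parts at time $s_i$: those containing a member of $\mathcal A$, and the active old clusters that meet one of the fixed walks.

The set $\mathcal A_i$ is connected in $H_{s_i}$. To see this, note that the nodes of each walk are live at time $s_i$, and cut the walk wherever it meets an active cluster.

Let $k_i$ be the number of old clusters in $\mathcal A_i$. Every old cluster in $\mathcal A_{i+1}$ is also in $\mathcal A_i$, so $k_i$ is nonincreasing. We have $k_0\le12\kappa\delta$ and $k_I\ge\kappa/2$. Since $2^I\ge24\delta$, some $i<I$ has $k_{i+1}\ge k_i/2$. For this $i$, the size $j$ of $\mathcal A_i$ satisfies
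\[
\kappa/2\le j\le k_i+12\kappa\le26k_{i+1}.
\]
Thus $H_{s_i}$ has a connected set of $j\ge\kappa/2$ parts, at least $j/26$ of which are old clusters still active at time $s_i+\ell$.

Fix $i$, and condition on $S$ and on a history up to time $s_i$ for which (S1) holds at time $s_i$. Every old cluster has mass at most $Q\Delta\le\Gamma$. By Part 1 of Lemma~\ref{lem:mass}, the event just described has probability at most
\[
\sum_{j\ge\kappa/2}n\,(4\Gamma)^j\,2^j\,\big(\Gamma(35/36)^\ell\big)^{j/26}\ \le\ n\sum_{j\ge\kappa/2}e^{-2j}\ \le\ 2ne^{-\kappa},
\]
provided $C$ is large. Summing over $i$ completes the proof.
\end{proof}

\subsection{The New Clusters Are Small}

In this subsection, parts and singletons are those at time $t_1$, and $H=H_{t_1}$.

A {\em schedule} for a live singleton $z$ consists of a walk $z=x_0,x_1,\ldots,x_h$ and rounds $t_2\ge r_1>\cdots>r_h>t_1$, where $0\le h\le\delta$. The walk must use edges of $S$ and singletons that are live at time $t_1$. Put $r_0=t_2+1$ and $r_{h+1}=t_1$. The schedule {\em assigns} $x_i$ to each round strictly between $r_{i+1}$ and $r_i$, so it makes at least $\ell-\delta$ assignments. It is {\em met} if, in each such round, the assigned node is exposed at the start and survives. We call $z$ {\em persistent} if one of its schedules is met.

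\begin{lemma}\label{lem:persistent}
Condition on $S$ and on a history up to time $t_1$ for which {\rm(S1)} holds at time $t_1$. Any $j$ singletons at pairwise distance at least $7$ in $H$ are all persistent with probability at most $q^j$, where $q=\Gamma^2(8/9)^{\ell-\delta}$.
\end{lemma}

\begin{proof}
Each singleton has at most $(\beta\ell+1)^\delta\le\Gamma^2$ schedules. Fix one schedule for each of the $j$ singletons. Every node in a schedule for $z$ is within distance $1$ of $z$ in $H$. So nodes from different schedules are at distance at least $5$ in $H$, and hence in $G$.

In each round, given the past, either some assigned node is not exposed, or the assigned nodes survive independently, each with probability at most $8/9$ by Lemma~\ref{lem:exposed}. All $j$ schedules are therefore met with probability at most $(8/9)^{j(\ell-\delta)}$.
\end{proof}

\begin{lemma}\label{lem:blame}
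Suppose that {\rm(S2)} holds throughout $[t_1,t_2]$. If $d_{t_2}(z)>D'$, then there is a part $b(z)$, equal or adjacent in $H$ to the part containing $z$, that is an old cluster or a persistent singleton.
\end{lemma}

\begin{proof}
If $z$ lies in an active old cluster, take that cluster. Otherwise start at $x=z$ and examine the rounds $r=t_2,t_2-1,\ldots,t_1+1$ in turn. We maintain that, after $h$ moves, $d_r(x)>2^hD'$. In particular $x$ survives round $r$.

If $x$ is exposed at time $r-1$, assign it to round $r$. Otherwise use (S2) to move along an edge of $S$ to a node $y$ with $d_{r-1}(y)>2d_{r-1}(x)$. If $y$ lies in an old cluster that is active at time $t_1$, stop and let $b(z)$ be that cluster. This happens on the $\delta$th move at the latest, because $2^\delta D'=D$. If we never stop, we have built a schedule that is met, and we take $b(z)=z$.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:stage}, using a counting argument in the style of Beck~\cite{Beck91} and BEPS. Assume that (S1) and (S2) hold throughout $[t_0,t_2]$, and that $H$ has no set as in Lemma~\ref{lem:thin}. Suppose some $D'$-cluster $U$ at time $t_2$ has at least $Q'=\kappa Q(\Gamma+1)^7$ nodes.

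Let $\mathcal B=\{b(z):z\in U\}$. Each part equals $b(z)$ for at most $Q(\Gamma+1)$ nodes $z$, so $|\mathcal B|\ge\kappa(\Gamma+1)^6$. If $z$ and $z'$ are within distance $4$ in $G$, then $b(z)$ and $b(z')$ are within distance $6$ in $H$. So $\mathcal B$ is connected in $H^{[1,6]}$. We can therefore choose $\kappa$ members of $\mathcal B$ greedily, each at distance between $7$ and $12$ in $H$ from the set chosen before it.

The chosen parts lie in a connected set of at most $12\kappa$ parts of $H$. By assumption fewer than $\kappa/2$ of them are old clusters, so more than $\kappa/2$ are persistent singletons. The chosen parts are also connected in $H^{[1,12]}$. By Lemma~\ref{lem:persistent}, the probability that such a choice exists is at most
\[
n\,\big(4(\Gamma+1)^{12}\big)^\kappa\,2^\kappa\,q^{\kappa/2}\ \le\ ne^{-\kappa},
\]
provided $C$ is large.

Thus, except with probability $O(I\ell\,ne^{-\kappa})$, every $D'$-cluster at time $t_2$ has mass at most $Q'\Delta$. It remains to bring the size back down to $Q$. By Part 2 of Lemma~\ref{lem:mass}, in any round in which the mass of such a cluster is at least $Q$, it falls by a factor $71/72$ except with probability $e^{-\kappa}$. For large $C$ we have $\ell\ge72\ln(Q'\Delta)$. So all these masses are at most $Q$ at time $t_2+\ell$, except with probability $\ell ne^{-\kappa}$.

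Each $D'$-cluster at time $t_2+\ell$ lies within one of the $D'$-clusters at time $t_2$, and each of its nodes contributes at least $1$ to the mass. This proves Lemma~\ref{lem:stage}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:upper}}

At time $0$ there are no $\Delta$-clusters. Apply Lemma~\ref{lem:stage} with $D=\Delta,\Delta/2^\delta,\Delta/2^{2\delta},\ldots$, until the threshold is less than $1$. This takes $O(\delta)$ stages, and
\[
T_1=O(\delta I\ell)=O\big(\log^{3/2}\Delta\log\log\Delta+\log\Delta\log\log\Delta\log\kappa\big)
\]
rounds. Since $T_1=O(\kappa^2)$ and $e^{-\kappa/2}\le\epsilon/(n\Delta)$, the total failure probability is $O(T_1ne^{-\kappa})=O(\epsilon/\Delta)$, which is at most $\epsilon/2$. With a threshold below $1$, every non-isolated live node belongs to a cluster. So every component of live nodes has at most $Q$ nodes, which proves Part 2.

For Part 1, fix a node $x$ and let $T=C'(\log^{3/2}\Delta\log\log\Delta+\log(1/\epsilon))$, where $C'$ is a large constant. Whether $x$ is live at time $T$ is determined by the subgraph within distance $2T$ of $x$ and its priorities. We may therefore assume that $n\le\Delta^{2T+1}$. Then $\log\kappa=O(\log T)$, and so $T_1\le T/2$ when $C'$ is large.

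With probability at least $1-\epsilon/2$, at time $T_1$ the node $x$ is removed, or isolated, or in a cluster of mass at most $Q\Delta$. By Part 1 of Lemma~\ref{lem:mass}, that mass is zero after another $\lceil36\ln(2Q\Delta/\epsilon)\rceil\le T/2-1$ rounds, except with probability $\epsilon/2$. At that point $x$ is removed or isolated, and one more round removes it. \hfill$\Box$

\section{Conclusions}\label{sec:concl}

The local complexity of Luby's algorithm with random priorities is $\log^{3/2}\Delta$, up to $\poly(\log\log\Delta)$ factors, for constant failure probability. This is below the $\log^2\Delta$ cost of halving degrees one scale at a time, and above the $\log\Delta$ that Ghaffari's algorithm achieves. The cause is survivorship: the neighbors that a node keeps are a biased sample of those it started with, and the bias compounds along a chain.

Several questions remain. The first is to close the gap of $(\log\log\Delta)^{5/2}$. Our example is built from large cliques, so it says nothing about trees or about graphs of girth greater than $6$, the two classes for which BEPS give a faster first phase. Is the local complexity of Luby's algorithm $O(\log\Delta)$ on these? Finally, we do not know whether the term involving $\log\log n$ can be dropped from the shattering time in Theorem~\ref{thm:upper}.

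\begin{thebibliography}{99}

\bibitem{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. {\em J. Algorithms}, 7(4):567--583, 1986.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. {\em J. ACM}, 63(3), 2016. arXiv:1202.1983.

\bibitem{Beck91} J.~Beck. An algorithmic approach to the Lov\'asz local lemma. I. {\em Random Structures \& Algorithms}, 2(4):343--365, 1991.

\bibitem{FN18} M.~Fischer and A.~Noever. Tight analysis of parallel randomized greedy MIS. In {\em Proc. SODA}, 2018. arXiv:1707.05124.

\bibitem{Ghaffari16} M.~Ghaffari. An improved distributed algorithm for maximal independent set. In {\em Proc. SODA}, 2016. arXiv:1506.05093.

\bibitem{GHMN26} M.~Ghaffari, M.~M. Halld\'orsson, Y.~Maus, and A.~Nolin. Robust shattering arguments. arXiv:2606.27847, 2026.

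\bibitem{GU19} M.~Ghaffari and J.~Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. In {\em Proc. SODA}, 2019.

\bibitem{Janson04} S.~Janson. Large deviations for sums of partly dependent random variables. {\em Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem{KS25a} S.~Khoury and A.~Schild. Breaking barriers for distributed MIS by faster degree reduction. arXiv:2505.15652, 2025.

\bibitem{KS25b} S.~Khoury and A.~Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. In {\em Proc. FOCS}, 2025.

\bibitem{KS26} S.~Khoury and A.~Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.

\bibitem{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. {\em J. ACM}, 63(2), 2016.

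\bibitem{Luby86} M.~Luby. A simple parallel algorithm for the maximal independent set problem. {\em SIAM J. Comput.}, 15(4):1036--1053, 1986.

\bibitem{MRSZ11} Y.~M\'etivier, J.~M. Robson, N.~Saheb-Djahromi, and A.~Zemmari. An optimal bit complexity randomized distributed MIS algorithm. {\em Distributed Computing}, 23:331--340, 2011.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. {\em Probability and Computing}. Cambridge University Press, 2005.

\end{thebibliography}

\appendix
\section{Concentration Inequalities}

\begin{theorem}\label{thm:chernoff}{\bf (Chernoff; see~\cite[Theorem 4.4]{MU})}
If $X$ is a sum of independent $0/1$ variables and $a\ge6\E X$, then $\Pr(X\ge a)\le2^{-a}$.
\end{theorem}

\begin{theorem}\label{thm:janson}{\bf (Janson~\cite{Janson04})}
Let $X=\sum_iX_i$, where $0\le X_i\le c_i$. Suppose the indices can be split into $\chi$ classes so that the variables within each class are mutually independent. Then for every $a>0$,
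\[
\Pr(X\ge\E X+a)\le\exp\Big(-\frac{2a^2}{\chi\sum_ic_i^2}\Big).
\]
\end{theorem}

\end{document}
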